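# A short proof of a corrected convergence theorem for adaptive discretization of unbounded semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A 2021 preprint of Jungen, Djelassi and Mitsos states that the Blankenship–Falk lower bounds converge to the optimal value of a semi-infinite program, and that infeasibility is detected finitely, even for noncompact host sets. It assumes lower-level solutions of fixed relative accuracy, a bounded infeasible set whose closure lies in the host set, an objective that is lower semi-continuous on the boundary of the infeasible set, and an equicontinuity condition on the generated constraints. Its proof also uses a positive lower bound on the constraint violation. We show that this bound does not follow from the assumptions and that both conclusions can fail without it. We therefore add a special case of the bound as a hypothesis. The added hypothesis is automatic for constraints that are lower semi-continuous in the upper-level variables, and no weaker condition independent of the objective suffices. We then derive both conclusions from one inequality between two iterates, without a convergent subsequence, continuity of the lower-level value function, or a separate argument for infeasible programs.

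**Keywords—** semi-infinite programming, unbounded host sets, adaptive discretization, convergence proof

## 1 Introduction

A standard way to solve a semi-infinite program (SIP) is to enforce finitely many of its constraints and to add a violated one in each iteration. The method is due to Blankenship and Falk [1] and serves as the lower-bounding procedure of Mitsos [8]; see [3] for a survey. We study its convergence for

$$
\begin{aligned} f^* = &\inf_{\boldsymbol{x}\in\mathcal{X}} f(\boldsymbol{x}) \\ &\text{s.t.}\ \forall \boldsymbol{y}\in\mathcal{Y}\,[g(\boldsymbol{x},\boldsymbol{y})\leqslant 0], \end{aligned} \tag{SIP}
$$

where $f$ and $g$ are real-valued and the host sets $\mathcal{X}\subseteq\mathbb{R}^{n_x}$ and $\mathcal{Y}\subseteq\mathbb{R}^{n_y}$ need not be closed or bounded.

For compact host sets and continuous functions, Harwood, Papageorgiou and Trespalacios [4, Lemma 2] prove convergence with inexact lower-level solutions. Theirs is the simplest earlier proof known to us. Jungen, Djelassi and Mitsos [5, Theorem 1] relax compactness and continuity, and add finite detection of infeasibility. Both proofs extract an arbitrary convergent subsequence of the iterates and show that its limit is feasible. The same pattern is used for related algorithms, e.g., in [10, Lemma 3.4].

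We observe that less is needed. It is enough that the closure of the set of iterates contains *some* feasible point. For this, it is enough that the constraint violations of the iterates have *infimum* zero, and a small violation is exhibited by any two iterates that are close to each other. These pairs need not approach the feasible point, so no limit has to be tracked.

The inequality that compares two iterates is not new. It goes back to the cutting-plane method [2, 7] and is also used in [4]. Mutapcic and Boyd [9, Section 5.2] combine it with a packing argument to reach approximate feasibility under Lipschitz assumptions, and our pigeonhole step is the qualitative form of their argument. Our contribution is the direct passage from this step to both conclusions of [5, Theorem 1], together with the exact hypothesis that this passage requires.

We do not prove [5, Theorem 1] exactly as printed, because in that form it is false. Inequality (8) of [5] is used there as a consequence of the assumptions, but it does not follow from them. We assume only a special case of that inequality, so our theorem covers every situation in which the argument of [5] is valid. All statements about [5] refer to the preprint of October 11, 2021. We make no claim about the revised journal version [6].

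Section 2 states the assumptions and proves the theorem. Section 3 gives two counterexamples to the printed statement, and an example that separates our proof from the earlier ones. Section 4 shows that the added assumption cannot be weakened without reference to the objective. Section 5 concludes.

## 2 Preliminaries

We first fix the procedure and the assumptions, and then give the proof.

### 2.1 Notation, formulation and definitions of the lower-bounding procedure

Throughout, $\inf\varnothing=+\infty$.

**Definition 1** (*Lower-bounding problem*) For a finite set $\mathcal{Y}^k\subseteq\mathcal{Y}$, let

$$
f^k=\inf\left\{f(\boldsymbol{x}) : \boldsymbol{x}\in\mathcal{X},\ \forall \boldsymbol{y}\in\mathcal{Y}^k\,[g(\boldsymbol{x},\boldsymbol{y})\leqslant 0]\right\}. \tag{LBP}
$$

**Definition 2** (*Lower-level problem*) For $\boldsymbol{x}\in\mathcal{X}$, let

$$
g^*(\boldsymbol{x})=\sup_{\boldsymbol{y}\in\mathcal{Y}} g(\boldsymbol{x},\boldsymbol{y}). \tag{LLP}
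$$

**Definition 3** (*Lower-bounding procedure*) Choose a finite set $\mathcal{Y}^0\subseteq\mathcal{Y}$. For $k=0,1,\dots$, do the following.

1. If (LBP) is infeasible, stop. Otherwise, let $\boldsymbol{x}^k$ be a global minimizer of (LBP).
2. If $g^*(\boldsymbol{x}^k)\leqslant 0$, stop. Otherwise, choose $\boldsymbol{y}^k\in\mathcal{Y}$ and set $\mathcal{Y}^{k+1}=\mathcal{Y}^k\cup\{\boldsymbol{y}^k\}$.

If $f^*=-\infty$, the first relaxation is unbounded too, and the procedure stops there. In all other cases we presuppose, as [5] does, that the minimizers in step 1 exist. After a stop in iteration $k$, we set $f^l=f^k$ for $l>k$. The problems (LBP) are successively tighter relaxations of (SIP), so

$$
f^0\leqslant f^1\leqslant\dots\leqslant f^*. \tag{1}
$$

**Notation 1** (*Infeasible set*) $\mathcal{X}^{\text{infeas}}=\{\boldsymbol{x}\in\mathcal{X}: g^*(\boldsymbol{x})>0\}$.

**Notation 2** (*Closure of the iterates*) $\mathcal{K}$ is the closure in $\mathbb{R}^{n_x}$ of the set of all iterates $\boldsymbol{x}^k$.

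### 2.2 Assumptions

We keep the numbering of [5]. The first two assumptions describe the classical setting of [4]. They are listed for comparison only.

**Assumption 1** $\mathcal{X}$ and $\mathcal{Y}$ are compact.

**Assumption 2** $f$ and $g$ are continuous.

The next four are the hypotheses of [5, Theorem 1].

**Assumption 3** There is a constant $\alpha\in(0,1)$ such that $g(\boldsymbol{x}^k,\boldsymbol{y}^k)\geqslant\alpha g^*(\boldsymbol{x}^k)$ for every infeasible iterate $\boldsymbol{x}^k$.

**Assumption 4** (a) $\mathrm{cl}(\mathcal{X}^{\text{infeas}})\subseteq\mathcal{X}$. (b) $\mathcal{X}^{\text{infeas}}$ is bounded.

**Assumption 5** At every point of $\partial\mathcal{X}^{\text{infeas}}$, the objective $f$ is lower semi-continuous.

**Assumption 6** For each $\varepsilon>0$ there is a $\delta>0$ such that, for all infeasible iterates $\boldsymbol{x}^k$ and all $\boldsymbol{x}\in\mathcal{X}^{\text{infeas}}$,

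$$
\|\boldsymbol{x}^k-\boldsymbol{x}\|<\delta\ \Longrightarrow\ |g(\boldsymbol{x}^k,\boldsymbol{y}^k)-g(\boldsymbol{x},\boldsymbol{y}^k)|<\varepsilon .
$$

### 2.3 Proof of convergence of the lower-bounding procedure

Inequality (8) of [5] asserts that, for *every* compact subset of $\mathcal{X}^{\text{infeas}}$, the values of $g^*$ at the iterates in that subset are bounded away from zero. We ask this of the single set $\mathcal{K}$.

**Assumption 7** If $\mathcal{K}\subseteq\mathcal{X}^{\text{infeas}}$, then $\inf_k g^*(\boldsymbol{x}^k)>0$.

A mild condition on the problem data guarantees this assumption.

**Lemma 1** *Let Assumption 4(b) hold. Then Assumption 7 holds if the restriction of $g^*$ to $\mathcal{X}^{\text{infeas}}$ is lower semi-continuous. In particular, it holds if $g(\cdot,\boldsymbol{y})$ is lower semi-continuous for each $\boldsymbol{y}\in\mathcal{Y}$.*

*Proof* If $\varnothing\neq\mathcal{K}\subseteq\mathcal{X}^{\text{infeas}}$, then $\mathcal{K}$ is compact, so $g^*$ attains a minimum on $\mathcal{K}$, and this minimum is positive. For the second claim, a supremum of lower semi-continuous functions is lower semi-continuous. □

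**Theorem 1** *Under Assumptions 3 to 7, the lower bounds satisfy $f^k\to f^*$. If (SIP) is infeasible, the procedure stops after finitely many iterations with an infeasible (LBP).*

*Proof* If the procedure stops in iteration $k$, then $f^*=-\infty$, or (LBP) is infeasible, or $\boldsymbol{x}^k$ is feasible in (SIP). Each alternative gives $f^k=f^*$ by (1), and only the second is possible for an infeasible SIP. So suppose that the procedure never stops. By (1), both claims follow if we find a feasible point $\hat{\boldsymbol{x}}$ with $f(\hat{\boldsymbol{x}})\leqslant\sup_k f^k$.

Let $\varepsilon>0$ and take $\delta$ from Assumption 6. All iterates lie in the bounded set $\mathcal{X}^{\text{infeas}}$, so by the pigeonhole principle $\|\boldsymbol{x}^k-\boldsymbol{x}^l\|<\delta$ for some $k<l$. Since $\boldsymbol{y}^k\in\mathcal{Y}^l$, we have $g(\boldsymbol{x}^l,\boldsymbol{y}^k)\leqslant0$. Assumptions 3 and 6 then give

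$$
0<\alpha g^*(\boldsymbol{x}^k)\leqslant g(\boldsymbol{x}^k,\boldsymbol{y}^k)-g(\boldsymbol{x}^l,\boldsymbol{y}^k)<\varepsilon. \tag{2}
$$

Thus $\inf_k g^*(\boldsymbol{x}^k)=0$, and by Assumption 7 there is a point $\hat{\boldsymbol{x}}\in\mathcal{K}\setminus\mathcal{X}^{\text{infeas}}$. This point lies in $\partial\mathcal{X}^{\text{infeas}}$, hence in $\mathcal{X}$ by Assumption 4(a), so it is feasible. Each of its neighborhoods contains an iterate, so Assumption 5 gives $f(\hat{\boldsymbol{x}})\leqslant\sup_k f(\boldsymbol{x}^k)=\sup_k f^k$. □

**Remark 1** (*Comparison with earlier proofs*) The proof in [5] constructs excluded neighborhoods and uses them to show that the iterates leave every compact infeasible set. It then treats infeasible and feasible programs separately, the latter by a subsequence and a contradiction. None of these stages occurs above.

The proof in [4], under Assumptions 1 to 3, is closer to ours, and the saving is smaller. It extracts a convergent subsequence and uses the Cauchy property to show that $g^*$ tends to zero along it. It then invokes a theorem of parametric optimization for the continuity of $g^*$, passes to the limit, and returns to the full sequence. Here one pair of indices replaces the subsequence and the limit of the violations, and the two-line Lemma 1 replaces the continuity theorem. Section 3.3 shows that the intermediate claim shared by [4] and [5] can be false in cases that Theorem 1 covers.

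## 3 Illustrative examples

All three examples have $\mathcal{Y}=[0,1]$ and

$$
f(\boldsymbol{x})=-x_1,\qquad
g(\boldsymbol{x},y)=\begin{cases}1, & \boldsymbol{x}\in\mathcal{D}\text{ and } y=0,\\ 2x_1y-y^2, & \text{otherwise.}\end{cases} \tag{E}
$$

They differ in the compact box $\mathcal{X}$, on which $x_1$ ranges over $[0,1]$ or $[-1,1]$, and in the set $\mathcal{D}\subseteq\{\boldsymbol{x}\in\mathcal{X}:x_1\leqslant0\}$.

For $x_1>0$, (LLP) has the unique solution $y=x_1$, with value $x_1^2$. For $x_1\leqslant0$, we have $2x_1y-y^2\leqslant0$ on $\mathcal{Y}$. Hence

$$
\mathcal{X}^{\text{infeas}}=\mathcal{D}\cup\{\boldsymbol{x}\in\mathcal{X}:x_1>0\}.
$$

The constraint indexed by $y>0$ is equivalent to $x_1\leqslant y/2$. Starting from $\mathcal{Y}^0=\varnothing$ and solving (LLP) exactly, we therefore obtain

$$
x_1^k=y^k=2^{-k},\qquad f^k=-2^{-k},\qquad g^*(\boldsymbol{x}^k)=4^{-k}\qquad\text{for all }k\geqslant0. \tag{3}
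$$

Assumption 3 holds for every $\alpha\in(0,1)$. Assumptions 4 and 5 hold because $\mathcal{X}$ is compact and $f$ is linear. Assumption 6 holds with $\delta=\varepsilon/2$, because each $g(\cdot,y^k)$ is affine with slope at most $2$.

### 3.1 Illustrative example without Assumption 7: infeasible SIP

Let $\mathcal{X}=[0,1]$ and $\mathcal{D}=\{0\}$. The SIP is infeasible, but by (3) the procedure never stops. Assumptions 3 to 6 therefore do not imply finite detection of infeasibility.

This example locates the gap in [5]. Inequality (8) there is derived by arguing that $g^*$ attains its infimum on a compact infeasible set. Here $g^*(0)=1$ and $g^*(x)=x^2$ for $x>0$, so the infimum over $[0,1]$ is zero and is not attained. Assumption 6 does not prevent this, since it concerns only the constraints that the procedure generates.

### 3.2 Illustrative example without Assumption 7: feasible SIP

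Let $\mathcal{X}=[-1,1]$ and $\mathcal{D}=(-1,0]$. The only feasible point is $x=-1$, so $f^*=1$. By (3), however, $f^k\to0$. Assumptions 3 to 6 therefore do not imply convergence to the optimal value, even for a feasible SIP.

### 3.3 Illustrative example with Assumption 7: an infeasible accumulation point

Let $\mathcal{X}=[0,1]^2$ and $\mathcal{D}=\{(0,0)^T\}$. The variable $x_2$ is free in (LBP), so we may take $x_2^k=0$ for even $k$ and $x_2^k=1$ for odd $k$. Then $\mathcal{K}$ contains the feasible point $(0,1)^T$. Assumption 7 thus holds, and $f^k\to0=f^*$, as Theorem 1 asserts.

The even iterates nevertheless converge to the infeasible point $(0,0)^T$. Theorem 1 therefore cannot be proved by showing, as in [4, 5], that an arbitrary convergent subsequence has a feasible limit. Moreover, inequality (8) of [5] fails on the compact infeasible set $[0,1]\times\{0\}$, so Assumption 7 is strictly weaker than that inequality.

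## 4 Discussion of the additional assumption

Assumption 7 costs nothing in the applications given in [5]. Propositions 1 to 6 of that paper all include Assumption 2, so Lemma 1 supplies Assumption 7 whenever Assumption 4 holds there.

We now show that no weaker repair is available, unless it refers to the objective. By a *run* we mean the set $\mathcal{Y}^0$ and the points $\boldsymbol{x}^k,\boldsymbol{y}^k$ of one execution of the procedure.

**Proposition 1** *Suppose that a run satisfies Assumptions 3 to 6 but not Assumption 7. Define $\tilde f=f$ on $\mathcal{K}$ and $\tilde f=f+1$ on $\mathcal{X}\setminus\mathcal{K}$. Then it is also a run for the objective $\tilde f$. For this objective, Assumptions 3 to 6 hold and the conclusion of Theorem 1 fails.*

*Proof* Since Assumption 7 fails, $\mathcal{K}\subseteq\mathcal{X}^{\text{infeas}}$, and the positive numbers $g^*(\boldsymbol{x}^k)$ have infimum zero. The run is therefore infinite.

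We have $\tilde f\geqslant f$, with equality at all iterates. Hence each $\boldsymbol{x}^k$ remains a minimizer of (LBP), and the lower bounds $f^k$ are unchanged. Assumptions 3, 4 and 6 do not involve the objective. Assumption 5 persists because $\mathcal{K}$ is closed, which makes $\tilde f-f$ lower semi-continuous.

If (SIP) is infeasible, the infinite run violates the claim of finite termination. Otherwise $f^*$ is finite, since $f(\boldsymbol{x}^0)\leqslant f^*<+\infty$. No feasible point lies in $\mathcal{K}$, so the optimal value for $\tilde f$ is $f^*+1$, whereas the lower bounds never exceed $f^*$. □

Consider any condition on $\mathcal{X}$, $\mathcal{Y}$, $g$ and the run that, together with Assumptions 3 to 6, guarantees the conclusion of Theorem 1. Replacing $f$ by $\tilde f$ does not affect such a condition. By Proposition 1, it must therefore imply Assumption 7 whenever Assumptions 3 to 6 hold.

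## 5 Conclusion and outlook

Under Assumptions 3 to 7, convergence of the lower bounds and finite detection of infeasibility have a common cause: if the procedure does not stop, inequality (2) forces a feasible point into the closure of the iterates. Assumption 7 is absent from the statement of [5, Theorem 1], although a stronger property is used in its proof. The assumption cannot be dropped, it is automatic for lower semi-continuous constraints, and it is the weakest sufficient addition that does not involve the objective.

We have treated only the lower-bounding procedure with nested discretizations. It would be interesting to know whether the same argument shortens the analysis of methods that discard constraints, or of discretization methods for generalized semi-infinite and bilevel programs.
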